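# THE SUM OF A LINEAR FUNCTION AND $k$ LINEAR RATIOS: PSEUDOCONVEXITY AND A SHARP THRESHOLD FOR SIMPLEX-LIKE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization, over a $D$-dimensional polytope with at most $m$ facets, of a pseudoconvex sum of a linear function and $k$ linear ratios. We count the steps of methods which start at a vertex, move inside faces of bounded dimension and never exceed the initial objective value. Monotonicity is not required. For $D\ge k+4$ and $m\ge 8D$ we construct a simple polytope and a vertex from which the optimum can be reached through $k$-dimensional faces, but only in at least $\frac1{10}\big(\frac m{D-k}\big)^{\lfloor (D-k)/4\rfloor}$ steps. The exponent is optimal up to an absolute constant factor. The objective function is pseudoconvex on the whole nonnegative orthant, and for $k=1$ it is a canonical form of Martein and Carosi. With faces of dimension $k+1$, a path of quasi-polynomial length always exists. If the initial vertex is an optimal level solution, this threshold drops by exactly one.

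**Keywords:** Pseudoconvexity, fractional programming, simplex-like methods, lower bounds.
**2020 Mathematics Subject Classification:** 90C32, 26B25, 52B05

## 1 Introduction

Many algorithms of fractional programming move on the low-dimensional faces of the feasible polyhedron. The reason is that the sum of a linear function and $k$ linear ratios becomes linear once the denominators are fixed, so that it attains its minimum over a polytope on a face of dimension at most $k$. For $k=1$, Martein and Carosi [13] found the canonical forms which are pseudoconvex on the nonnegative orthant. They minimize them by the optimal level solution method of [7], which starts at a minimum point of the linear part and descends along edges. It is natural to ask how short such a path can be made, whether the initial vertex matters, and what happens with more ratios.

For a linear objective function, Kalai [11] (see also [12]) proved that a monotone edge path of quasi-polynomial length leads from every vertex to the optimum. Exponential lower bounds are known for parametric paths [1, 10, 14], and even for all the coherent monotone paths of a polytope at once [5]. Finding a shortest monotone path is NP-hard [4].

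For nonlinear functions, lower bounds valid for every pivot rule were obtained by Disser and Mosis [9] and by Bach, Disser, Huiberts and Mosis [3]. The latter authors *maximize* a convex function of two linear forms, and they exclude shortcuts by making the function deteriorate at the beginning of each chord. This cannot happen in pseudoconvex minimization, where by definition $f(y)<f(x)$ implies $\nabla f(x)^T(y-x)<0$.

Paths which are only required to stay in a convex region are studied in combinatorial reconfiguration. Cardinal, Demaine, Eppstein, Hearn and Winslow [8] showed that connectivity in the graph of the cube, restricted by a bounded number of linear inequalities, is PSPACE-complete.

In this paper a method may move inside faces of dimension $j$, with arbitrary directions and step lengths, provided that it never exceeds the initial value. Among the instances in which the optimum can be reached in this way, the worst-case length of a shortest path behaves as follows for fixed $k$.

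| Initial vertex | Exponential | At most quasi-polynomial |
|---|---|---|
| arbitrary | $j=k$ | $j=k+1$ |
| optimal level solution | $j=k-1$ (for $k\ge2$) | $j=k$ |

To our knowledge, these are the first exponential bounds for pseudoconvex sums of ratios which hold for all pivot rules, for nonmonotone methods, and beyond edges. They concern paths on faces, not the computational complexity of the problem. The upper bounds assert that short paths exist; they do not provide a pivot rule.

Section 2 describes the model and the objective functions. Section 3 constructs the polytopes. Their building block is an iterated zigzag, in the spirit of the deformed products of [1, 3]. The additional idea is to join several copies of it through one variable, so that a long step has to free all the copies at once. The bounds are proved in Section 4.

## 2 Statement of the problem and preliminary results

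We deal with the problem

$$P:\ \min_{x\in S}\left[f(x)=a^Tx+\sum_{i=1}^k\frac{c_i^Tx+c_{i0}}{\theta_i(x)}\right],\qquad \theta_i(x)=d_i^Tx+d_{i0}.$$

Here $S\subset\Re^n$ is a polytope of dimension $D>k\ge1$ with at most $m$ facets. It lies in an open convex set $X$ on which the denominators are positive and $f$ is pseudoconvex. We write $\theta=(\theta_1,\dots,\theta_k)$ and $\Delta(x)=f(x)-\min_Sf$. A feasible point is an *optimal level solution* if it minimizes $f$ among the feasible points having the same value of $\theta$.

A *$j$-path* with $l$ steps is a sequence $x^0,\dots,x^l$ in $S$ in which any two consecutive points lie in a common face of dimension at most $j$. It is *admissible* if $f(x^i)\le f(x^0)$ for all $i$. For a vertex $s$, let $\lambda_j(s)$ be the least number of steps of an admissible $j$-path from $s$ to an optimal solution, with $\lambda_j(s)=\infty$ if there is none. The value $\infty$ already occurs for $j=k=1$ on a triangle, so finiteness is an essential part of our lower bounds.

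We use some standard facts [2, 6]. A pseudoconvex function is quasiconvex. The Hessian of a $C^2$ quasiconvex function is positive semidefinite on the subspace orthogonal to the gradient. The ratio of a positive affine function to a positive differentiable concave function is pseudoconvex.

The first theorem shows that $f$ depends on only one linear form besides the denominators. For $k=1$ this is visible in the classification of [6, 13].

**Theorem 1** *There exist $e\in\Re^n$ and functions $A,B$ such that*
$$f(x)=A(\theta(x))\,e^Tx+B(\theta(x)),\qquad A(\theta(x))>0,\qquad x\in X.$$

*Proof.* Let $E=\{\xi: d_i^T\xi=0,\ i=1,\dots,k\}$, and let $\gamma(x)$ be the orthogonal projection of $a+\sum_ic_i/\theta_i(x)$ on $E$. The function $f$ is affine on $x+E$, with gradient $\gamma(x)$. If the rational map $\gamma$ vanishes identically, take $e=0$ and $A=1$.

Otherwise, let $x$ range over a ball in $X$ on which $\gamma\ne0$, and let $\xi\in E$ be orthogonal to $\gamma(x)$. The Hessian $\nabla^2f(x)$ vanishes on $E\times E$ and is positive semidefinite on $\nabla f(x)^\perp$, which contains $\xi$. Hence $\nabla^2f(x)\xi$ is orthogonal to $\nabla f(x)^\perp$ and to $\gamma(x)$. These span $\Re^n$, because $\nabla f^T\gamma=\|\gamma\|^2$. Thus $\nabla^2f(x)\xi=0$.

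It follows that every directional derivative of $\gamma$ is parallel to $\gamma$, so $\gamma/\|\gamma\|$ is a constant vector $e$ on the ball. By rationality, $\gamma=A(\theta)e$ wherever the denominators are positive. Then $f-A(\theta)e^Tx$ is constant along $E$, which gives the representation.

Suppose that $A(\theta(x))=0$ at some $x\in X$. Choose $\eta$ so that $\alpha(\tau)=A(\theta(x+\tau\eta))$ is not identically zero, and put
$$\psi(\tau,\mu)=f(x+\tau\eta+\mu e)=\alpha(\tau)\mu+b(\tau).$$
The second order condition in the direction $(\alpha,-\psi_\tau)$ gives $\alpha^2\psi_{\tau\tau}-2\alpha\alpha'\psi_\tau\ge0$. Therefore $(\psi_\tau/\alpha^2)_\tau\ge0$ for small $\mu$ and small $\tau\neq0$.

Since $\alpha'/\alpha^2$ has a pole at $0$, we can fix a small $\mu$ for which $\psi_\tau/\alpha^2$ has a pole there. Its derivative is nonnegative on both sides, so the pole has odd order and a negative leading coefficient. Then $\psi(\cdot,\mu)$ has a strict local maximum at $0$, against quasiconvexity. Thus $A$ has constant sign on $X$, and we replace $(A,e)$ by $(-A,-e)$ if necessary. □

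For the lower bounds we fix any constants $\beta$, $c_0^*>0$ and $d_0>0$ with $d_0+\beta>0$, and we use the function

$$f_\beta(x)=a^Tx+\frac1k\sum_{i=1}^k\frac{\beta a^Tx+c_0^*}{x_i+d_0},\qquad a^Tx=\begin{cases}x_{k+1}&\text{if }\beta\ge0,\\-x_{k+1}&\text{if }\beta<0.\end{cases}$$

For $k=1$ we obtain Problem $P_2$ of [13] when $\beta>0$, and Problem $P_3$ when $\beta<0$. Let $F$ denote $f_\beta$ as a function of its first $k+1$ variables, and let $\mathbf 1$ denote a vector of ones.

**Theorem 2** *i) The function $f_\beta$ is pseudoconvex on an open convex set containing $\Re^n_+$.*
*ii) We have $\nabla F(\mathbf 1)\neq0$, and $\nabla^2F(\mathbf 1)$ is positive definite on $\nabla F(\mathbf 1)^\perp$.*

*Proof.* i) Let $X=\{x:\beta a^Tx+c_0^*>0,\ \theta_i(x)>\max(0,-\beta)\ \forall i\}$ and $\mu=\frac1k\sum_i1/\theta_i$. The function $\mu$ is convex, which settles the case $\beta=0$. For $\beta\ne0$ we have
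$$f_\beta+c_0^*/\beta=W(1+\beta\mu),\qquad W=a^Tx+c_0^*/\beta .$$
If $\beta>0$, then $W>0$. The harmonic mean $1/\mu$ is concave, so $1/(1+\beta\mu)$ is positive and concave, and the ratio criterion applies. If $\beta<0$, then $-W$ and $1+\beta\mu$ are positive and concave. Hence $W(1+\beta\mu)=-\exp(-\psi)$ with $\psi$ convex, and this function is pseudoconvex.

ii) Put $v=1+d_0$ and $C=|\beta|+c_0^*$. Describe a direction by the increments $\alpha$ of $a^Tx$ and $\delta_i$ of $\theta_i$, and let $\bar\delta$ be the mean of the $\delta_i$. The first derivative of $F$ in this direction is
$$\alpha(1+\beta/v)-C\bar\delta/v^2.\tag{1}$$
When (1) vanishes, the second derivative equals
$$-\frac{2\beta\alpha\bar\delta}{v^2}+\frac{2C}{kv^3}\sum_i\delta_i^2=\frac{2C}{v^3}\left[\frac1k\sum_i(\delta_i-\bar\delta)^2+\frac{v}{v+\beta}\,\bar\delta^2\right].$$
This is positive unless $\delta=0$, in which case $\alpha=0$ as well. □

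Put $H(D,m)=2m^{1+\log_2D}$. The upper bounds rest on the following result of Kalai [11], in the form given in [16, Theorem 3.10]. It is stated there for generic functions, and a small perturbation gives the general case.

**Theorem 3** *Let $\tau$ be an affine function on a polytope of dimension at most $D$ with at most $m$ facets. Some vertex minimizing $\tau$ can be reached from every vertex by a path of at most $H(D,m)$ edges along which $\tau$ does not increase.*

**Remark 4** i) Let $L$ be an affine subspace of codimension $j$ in the affine hull of $S$. If $x\in L$ is relatively interior to a face $\Phi$ of $S$, then it is relatively interior to $\Phi\cap L$, whose dimension is at least $\dim\Phi-j$. Hence every $i$-dimensional face of $S\cap L$ lies in a face of $S$ of dimension at most $i+j$.

ii) A shortest admissible $k$-path uses each $k$-dimensional face at most once, and each such face is determined by $D-k$ facets. Hence $\lambda_k(s)\le\binom m{D-k}$ whenever $\lambda_k(s)$ is finite.

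## 3 Theoretical properties of a family of polytopes

Fix an integer $R\ge3$. In $\Re^3$, with coordinates $(z,z',y)$, let $G$ be the convex hull of the points

$$\pi_j=\left(\frac jR,\ j\bmod2,\ \frac{j^2}{R^2}\right),\qquad \pi_j^+=\left(\frac jR,\ j\bmod 2,\ 2\right),\qquad j=0,\dots,R.$$

**Theorem 5** *i) $G$ has at most $R+7$ facets, and $(\frac12,\frac12,\frac32)$ is an interior point.*
*ii) Each segment $[\pi_j,\pi_{j+1}]$ is an edge of $G$.*
*iii) Along any edge on which $z'$ is not constant, the increments satisfy $|dz|=|dz'|/R$.*

*Proof.* i) $G$ is the convex hull of two polygons $G_0$ and $G_1$, lying in the planes $z'=0$ and $z'=1$ and having $R+5$ edges in all. Every other facet contains one of these edges, and each of these edges lies in exactly one other facet. Moreover, $G$ contains $\Pi\times[1,2]$, where $\Pi$ is its projection on the $(z,z')$ plane, and $(\frac12,\frac12)$ is interior to $\Pi$.

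ii) The segment is the set of minimum points of $y-(2j+1)z/R$.

iii) The endpoints of the edge are the unique minimum points, on $G_0$ and on $G_1$, of one function $\alpha z+\gamma y$. Let their indices be $i$ (even) and $j$ (odd). Denote by $\omega(l)$ the smaller of the values of this function at $\pi_l$ and $\pi_l^+$. It equals $\alpha l/R+\gamma l^2/R^2$ if $\gamma\ge0$, and $\alpha l/R+2\gamma$ otherwise, so it is convex in $l$.

If $|i-j|\ge3$, move $i$ and $j$ one unit towards each other. This produces a new odd index and a new even index without increasing the sum of the two values of $\omega$, which contradicts uniqueness. Hence $|i-j|=1$. □

Now let $q,r\ge1$ and $p\ge0$. We introduce a variable $h$, variables $w_1,\dots,w_p$, and $q$ *chains*. Chain $i$ consists of the variables $z_{i0},\dots,z_{i,r-1}$ and $y_{i1},\dots,y_{ir}$. The chains are joined by the convention $z_{ir}=h$ for all $i$. Let $K$ be the polytope defined by

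$$(z_{i,j-1},z_{ij},y_{ij})\in G\qquad(1\le i\le q,\ 1\le j\le r),\tag{2}$$
$$-z_{10}\le w_l\le z_{10}\qquad(1\le l\le p).\tag{3}$$

By i) of Theorem 5, $K$ has dimension $2qr+p+1$ and at most $qr(R+7)+2p$ facets. We write $K_0$ for the polytope obtained with $p=0$. Set

$$N=R^r,\qquad\kappa=q+p-1,$$
$$g=1-z_{10},\qquad u=(z_{20}-z_{10},\dots,z_{q0}-z_{10},w_1,\dots,w_p)\in\Re^\kappa .$$

From now on $\|\cdot\|$ is the maximum norm. The next theorem shows that $g$ can be brought from $1$ to $0$ while keeping $u=0$, but that faces of dimension $\kappa$ allow only very small steps near $u=0$.

**Theorem 6** *i) There is a $(p+1)$-path $x^0,\dots,x^N$ in $K$ such that $x^0$ is a vertex, $u(x^l)=0$ and $g(x^l)=1-l/N$. If $p=0$, each segment $[x^l,x^{l+1}]$ is an edge.*
*ii) If $x$ and $x'$ lie in a common face of $K$ of dimension at most $\kappa$, then*
$$|g(x)-g(x')|\le\frac1N+\|u(x)\|+\|u(x')\|.\tag{4}$$

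*Proof.* i) Parametrize the polygonal line $\pi_0,\dots,\pi_R$ as $(z,T(z),Y(z))$, $0\le z\le1$. Define $x(\tau)$ by
$$z_{ij}=T^j(\tau),\qquad y_{ij}=Y(T^{j-1}(\tau)),\qquad w=0,$$
where $T^j$ is the $j$-th iterate, and put $x^l=x(l/N)$.

Let $I=[l/N,(l+1)/N]$. By induction, for $j\le r$ the map $T^j$ sends $I$ affinely onto an interval between two consecutive multiples of $R^{j-r}$. Hence, for $\tau\in I$, the $j$-th triple of every chain stays on one edge $E_j$ of the polygonal line. Requiring all the triples to lie on these edges defines a face of $K_0$, whose points are determined by $h$. Since $h=T^r(\tau)$ covers $[0,1]$, this face is the segment $x(I)$, which is therefore an edge of $K_0$.

The inverse image of this edge in $K$ is a face of dimension at most $p+1$. Finally, $z_{10}=0$ forces $w=0$, so $x^0$ is a vertex of $K$.

ii) Let $\bar x$ be the midpoint of $x$ and $x'$. If a constraint (3) is binding at $\bar x$, then it is binding at $x$ and at $x'$. At both points we then have $0\le z_{10}\le\|u\|$, and (4) follows.

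Otherwise, let $V$ be the direction space of the smallest face of $K$ containing $\bar x$, so that $\dim V\le\kappa$. Let $V_{ij}$ be the direction space of the smallest face of $G$ containing the triple $(i,j)$ of $\bar x$. A vector belongs to $V$ if and only if each of its triples belongs to the corresponding $V_{ij}$. Its $w$ components are arbitrary.

Let $V_i$ consist of the vectors of $V$ supported on chain $i$; in particular, their $h$ component is zero. Then $p+\sum_i\dim V_i\le p+q-1$, so $V_i=\{0\}$ for some $i$.

Put $\xi=x'-x\in V$ and let $\zeta_j$ be its $z_{ij}$ component, $0\le j\le r$. Since $|z_{i0}-z_{10}|\le\|u\|$, it suffices to prove that $|\zeta_0|\le1/N$. Assume $\zeta_0\ne0$.

Suppose that $\zeta_j=0$ for some $j\ge1$. Keep the components $z_{i0},\dots,z_{i,j-1},y_{i1},\dots,y_{ij}$ of $\xi$ and set all the others to zero. This gives a nonzero vector of $V_i$, which is impossible. So all the $\zeta_j$ are nonzero.

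Suppose that $\dim V_{ij}\ge2$ for some $j$. Then $V_{ij}$ contains a nonzero vector $(\alpha,0,\gamma)$. Multiply the components $z_{i0},\dots,z_{i,j-1},y_{i1},\dots,y_{i,j-1}$ of $\xi$ by $\alpha/\zeta_{j-1}$, take $\gamma$ as the $y_{ij}$ component, and set all the others to zero. Again we get a nonzero vector of $V_i$.

Consequently every triple of chain $i$ moves along an edge of $G$ on which $z'$ is not constant. By iii) of Theorem 5, $|\zeta_0|=R^{-r}|\zeta_r|\le1/N$. □

## 4 Bounds for sequential methods

We begin with the cases in which short paths exist.

**Theorem 7** *Consider Problem $P$ and a vertex $s$ of $S$.*
*i) We have $\lambda_{k+1}(s)\le H(D-k,m)$, and this bound is met by a path along which $f$ does not increase.*
*ii) If $s$ is an optimal level solution, then $\lambda_k(s)\le2H(D-k+1,m)+1$.*

*Proof.* Assume that $s$ is not optimal. Let $t$ be an optimal solution and put $x_\tau=s+\tau(t-s)$. By quasiconvexity, $f(x_\tau)$ is nonincreasing on $[0,1]$. Let $\ell(x)=e^Tx$ be the linear form of Theorem 1.

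i) The map $(\theta,\ell)$ takes different values at $s$ and $t$. The inverse image of the line through these values is defined by $k$ affine equations. It therefore contains a subspace $L$ through $s$ and $t$, of dimension $D-k$, in the affine hull of $S$. On $L$ there is an affine function $\tau(x)$ such that $(\theta,\ell)$ takes the same value at $x$ and at $x_{\tau(x)}$.

The point $s$ is a vertex of $S\cap L$. Apply Theorem 3 to $-\tau$ on $S\cap L$, and stop when $\tau=1$. Along this path $f(x)=f(x_{\tau(x)})$, and by Remark 4 it is a $(k+1)$-path of $S$.

ii) Now $\theta(s)\ne\theta(t)$. In the same way, choose $L$ through $s$ and $t$, of dimension $D-k+1$, on which $\theta(x)=\theta(x_{\tau(x)})$ for an affine function $\tau$. The edges of $S'=S\cap L$ lie in faces of $S$ of dimension at most $k$.

Put $\eta(x)=\ell(x)-\ell(x_{\tau(x)})$. Since $A>0$, for $x\in S'$ we have
$$0\le\tau(x)\le1,\ \ \eta(x)\le0\quad\Longrightarrow\quad f(x)\le f(x_{\tau(x)})\le f(s).\tag{5}$$
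The function $\rho(\sigma)=\min\{\eta(x):x\in S',\ \tau(x)=\sigma\}$ is convex. It vanishes at $0$ and $1$, because $s$ and $t$ are optimal level solutions. There are two cases.

- If $\min\rho=0$, then $\{x\in S':\eta(x)=0\}$ is a face containing $s$ and $t$. Apply Theorem 3 to $-\tau$ on this face, and stop when $\tau=1$. The last point is optimal, and the path is admissible by (5).

- If $\min\rho<0$, convexity gives $\rho>0$ outside $[0,1]$. By (5), $f\le f(s)$ at every point of $S'$ where $\eta\le0$. Let $t^*$ be a vertex of $S'\cap\{\tau=1\}$ with $\eta(t^*)=0$. It is optimal and lies on an edge of $S'$, one of whose endpoints $t'$ satisfies $\eta(t')\le0$. Theorem 3, applied to $\eta$, joins both $s$ and $t'$ to the same vertex within $\{\eta\le0\}$. Follow the first path, then the second one backwards, then the segment $[t',t^*]$. □

Neither statement survives if the dimension of the faces is lowered by one. This remains true if a method may multiply the initial gap by a prescribed factor $\Lambda$ and is only asked to halve it.

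**Theorem 8** *Let $\Lambda\ge1$, $q\ge2$ and $\kappa=q+p-1\le k$. There is an affinely isomorphic copy $S\subset\Re^n_+$ of $K$ such that, for $f=f_\beta$ and $s=x^0$, the following hold.*
*i) The function $f$ decreases strictly along the polygonal line $x^0,\dots,x^N$, and $x^N$ is optimal.*
*ii) Every $\kappa$-path from $s$ whose points satisfy $\Delta\le\Lambda\Delta(s)$, and whose last point satisfies $\Delta\le\Delta(s)/2$, has at least $N/10$ steps.*
*iii) If $\kappa<k$, then $s$ minimizes $a^Tx$ on $S$ and is an optimal level solution.*
*In particular, $N/10\le\lambda_\kappa(s)\le N$.*

*Proof.* By (1), there is a direction $\nu\in\Re^{k+1}$ with $\alpha=-1$ and $\nabla F(\mathbf 1)^T\nu=1$. Choose an injective linear map $M:\Re^\kappa\to\nabla F(\mathbf 1)^\perp$. If $\kappa<k$, take its range inside the subspace $\{\alpha=0,\ \bar\delta=0\}$, which has dimension $k-1$. By Theorem 2 we can scale $M$ so that
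$$Q(u):=\tfrac12(Mu)^T\nabla^2F(\mathbf 1)Mu\ \ge\ 2\Lambda N^2\|u\|^2 .$$

Put $\Psi(g,u)=\mathbf 1+\epsilon Mu+\epsilon^2g\nu$. By Taylor's formula, we can fix $\epsilon>0$ so small that, for $|g|\le2$ and $\|u\|\le2$, the vector $\Psi(g,u)$ is positive, $F(\Psi(g,0))$ is strictly increasing in $g$, and
$$\left|\frac{F(\Psi(g,u))-F(\mathbf 1)}{\epsilon^2}-g-Q(u)\right|\le\frac1{20}.\tag{6}$$
Define
$$S=\left\{\big(\Psi(g(x),u(x)),\ x+2\cdot\mathbf 1\big):x\in K\right\}\subset\Re^n_+,$$
and identify $S$ with $K$, so that $f=F(\Psi(g,u))$.

i) On $K$ we have $\nabla F(\mathbf 1)^T(\Psi-\mathbf 1)=\epsilon^2g\ge0$. Pseudoconvexity gives $f\ge F(\mathbf 1)=f(x^N)$. Along the polygonal line $u=0$ and $g$ decreases strictly, hence so does $f$.

ii) By (6), $\Delta(s)\le1.05\,\epsilon^2$. At every point of the path, (6) and $g\ge0$ give $Q(u)\le1.05\Lambda+0.05<2\Lambda$, so that $\|u\|\le1/N$. By (4), each step changes $g$ by at most $3/N$. At the first point $g=1$, while at the last point (6) gives $g\le0.575$. The number of steps is thus at least $0.425N/3>N/10$.

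iii) By the choice of $M$ and $\nu$, the function $a^Tx$ equals a constant minus $\epsilon^2g$, and $s$ maximizes $g$. For fixed denominators, $f_\beta$ is increasing in $a^Tx$.

The last assertion follows from i) and ii), since $p+1\le\kappa$. □

The polytope $K$ is degenerate, but the lower bound does not depend on this.

**Theorem 9** *Under the assumptions of Theorem 8, there exist a simple polytope $S\subset\Re^n_+$ of dimension $2qr+p+1$, with at most $qr(R+7)+2p$ facets, and a vertex $s$ such that, for $f=f_\beta$, statement ii) of Theorem 8 holds and $\lambda_{p+1}(s)<\infty$.*

*Proof.* Increase the right-hand sides of the inequalities (2) by small generic amounts, obtaining a simple polytope $K_0'$. An infeasible basis remains infeasible under a small perturbation. Hence each vertex of $K_0'$ is close to a vertex $v$ of $K_0$ at which its binding constraints are also binding. Call these vertices the *cluster* of $v$.

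The cluster is the vertex set of the pointed polyhedron $K_v'$ defined by the perturbed constraints binding at $v$. It is therefore connected by edges of $K_0'$. A linear function minimized on $K_0$ at $v$ is bounded below on $K_v'$, so it attains its minimum over $K_0'$ in the cluster of $v$.

Apply this to a function minimized exactly on an edge $[v,v']$ of $K_0$. Its optimal face in $K_0'$ has vertices in the clusters of both $v$ and $v'$, and in no other cluster. Thus some edge joins these two clusters. Likewise, $g$ attains its minimum over $K_0'$ at a vertex $t'$ in the cluster of $x^N$.

Let $K'=\{(x,w):x\in K_0',\ |w_l|\le z_{10}+\eta\ \forall l\}$, where $\eta$ tends to zero with the perturbation and $z_{10}+\eta>0$ on $K_0'$. This polytope is combinatorially the product of $K_0'$ and a cube, so it is simple. Subtract from $g$ and $u$ their values at $(t',0)$, and embed $K'$ as in Theorem 8, with the same $M$, $\nu$ and $\epsilon$. As before, $(t',0)$ is optimal.

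Let $s=(v,w)$ maximize $f$ among the vertices of $K'$ lying over the cluster of $x^0$. Move from $s$ to $(v,0)$. Then, keeping $w=0$, follow edges of $K_0'$ through the successive clusters up to $t'$. This is a $(p+1)$-path. Over the first cluster $f\le f(s)$ by quasiconvexity. Over the other clusters $f<f(s)$, by continuity and i) of Theorem 8. So the path is admissible.

Finally, the constraints binding on a face of $K'$ of dimension at most $\kappa$ are binding at the vertices of $K$ close to its vertices. These constraints define a face of $K$ of dimension at most $\kappa$. Hence (4) holds on $K'$ up to an error which tends to zero with the perturbation. Also $g(s)\to1$ and $u(s)\to0$. Since $0.425/3>1/10$, the proof of ii) applies once the perturbation is small enough. □

We can now determine the worst case, up to a constant factor in the exponent, uniformly in $k$.

**Theorem 10** *Let $k\ge1$, $D\ge k+4$ and $m\ge8D$. There exist a simple polytope $S\subset\Re_+^n$ of dimension $D$, with at most $m$ facets, and a vertex $s$ such that, for $f=f_\beta$,*
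$$\frac1{10}\left(\frac m{D-k}\right)^{\lfloor(D-k)/4\rfloor}\le\lambda_k(s)\le\left(\frac{3m}{D-k}\right)^{D-k}.$$
*The upper bound holds for every instance of Problem $P$ in which $\lambda_k(s)$ is finite.*

*Proof.* Apply Theorem 9 with
$$q=2,\qquad p=k-1,\qquad r=\lfloor(D-k)/4\rfloor,\qquad R=\lceil m/(D-k)\rceil.$$
Then $\kappa=p+1=k$, and the polytope has dimension $4r+k$. Take its product with a unit cube of dimension $D-k-4r$, on whose variables $f$ does not depend. This preserves simplicity and $\lambda_k$. The number of facets is at most
$$2r(R+7)+2(D-4r-1)\le2r(R+3)+2D\le\frac m2+2(D-k)+2D\le m.$$
The upper bound follows from Remark 4. □

**Remark 11** Take $p=0$ and $R=3$ in Theorem 8. The optimum is then a vertex, and it is reached by a strictly descending path of $3^r$ edges.

With $q=k+1$ there are at most $10(k+1)r$ facets. On this instance, nonmonotone moves in faces of dimension $k$ save at most a factor of $10$.

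With $q=k\ge2$ there are at most $10kr$ facets, and $\lambda_{k-1}(s)\ge3^r/10$ for a vertex $s$ minimizing the linear part. Thus, already with two ratios, the initialization used in [13] no longer guarantees a short admissible edge path.

We do not know whether the path in ii) of Theorem 7 can always be chosen with $f$ nonincreasing, while keeping a quasi-polynomial length.

The last example compares Theorem 7 with the path actually followed in [13]. It adapts the known exponential examples of parametric programming [1, 10, 14]. The telescoping sum is a variant of the sawtooth expansion of the square function in [15].

**Example 12** Let $k=q=1$, $p=0$, $R=3$, and omit the chain index. Then $K$ has dimension $2r+1$ and at most $10r$ facets.

Writing a point of $G$ as a convex combination of the $\pi_j$ and $\pi_j^+$ defines a random index $J$. Its mean is $Rz$, and it is odd with probability $z'$. If $J'$ is an independent copy, then $\operatorname{Var}J=\frac12\mathbb E(J-J')^2\ge z'(1-z')$. Hence
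$$y\ge z^2+z'(1-z')/R^2\quad\text{on }G,$$
with equality on the edges $[\pi_j,\pi_{j+1}]$. Summing along the chain, we get
$$U:=z_0+\sum_{j=1}^rR^{2-2j}(y_j-z_{j-1})\ \ge\ z_0^2+R^{-2r}h(1-h)\ \ge\ z_0^2,$$
with equality throughout at $x^0,\dots,x^N$. The minimum of $U$ for fixed $z_0$ is piecewise linear, so it has a breakpoint at each $l/N$ with $0<l<N$.

Embed $K$ in the orthant so that $a^Tx=\pm1+\epsilon^2U$, with the sign of $a$, and $\theta_1=1+d_0+\epsilon z_0$. The minimum points of $a^Tx$ have $z_0=0$. For small $\epsilon$, formula (1) shows that the optimal value of $f_\beta$ at a fixed level decreases strictly with $z_0$. The method of [13] therefore scans at least $3^r$ stability intervals. By Theorem 7, an admissible edge path from the same initial vertex to the optimum exists with only $r^{O(\log r)}$ steps.
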